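# On the Rates of Convergence of Induced Order Statistics at Typical Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The responses attached to the $k$ covariates nearest to a point $x_0\in\mathbf R^d$ are often treated as independent draws from the conditional law at $x_0$. For smooth densities that may vanish, Bugni, Canay, and Kim (2026) justify this at interior points when $k=o(n^{2/(2+d)})$. This paper determines how far that condition can be relaxed on an open set where the covariate density is positive. If the joint density has a Lipschitz Hessian in the covariate, with an integrable envelope, then at almost every point the total variation error is $O(k^{2/3}(k/n)^{2/d})$, so $k=o(n^{3/(3+d)})$ suffices. At this threshold the Hellinger distance has an explicit limit, determined by the zero sets of the density. In an example that is analytic in the covariate, no rule that selects observations by their covariates can pass the threshold. For Hölder smoothness $\kappa\in(2,3]$ and $2\le s<\kappa$, the points whose admissible growth exponent is at most $s/(s+d)$ have Hausdorff dimension at most $d-1+(s-2)/(\kappa-2)$. One strictly positive density attains this bound for every $s$.

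KEYWORDS: induced order statistics, Hellinger distance, total variation distance, lower bounds, Hausdorff dimension.

JEL classification codes: C12, C14.

## 1 Introduction

Induced order statistics (IOS) are the responses of the observations whose covariates rank closest to a chosen point. Their theory goes back to David and Galambos (1974) and Bhattacharya (1974). They are useful for inference because they can replace an unavailable i.i.d. sample from a conditional law, as in Canay and Kamat (2018). The basic question is how many of the $n$ observations can be used in this way.

Two answers are available at interior points. Falk, Hüsler, and Reiss (2010), henceforth FHR, allow $k=o(n^{4/(4+d)})$, under a condition that controls the variation of the density relative to the density itself. Bugni, Canay, and Kim (2026), henceforth BCK, replace this condition by quadratic mean differentiability or by ordinary smoothness of order two, and allow $k=o(n^{2/(2+d)})$. Further derivatives do not improve their bound, and at a worst-case point no improvement in the exponent is possible.

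We show that the worst case is confined to a small set, and that ordinary smoothness leads to a third threshold, $n^{3/(3+d)}$. Throughout, the conditioning point lies in an open set where the covariate density is positive. The joint density is Hölder of order $\kappa\in(2,3]$ in the covariate, with an integrable envelope. Nothing is assumed about its zeros. There are three contributions.

First, at almost every point the IOS approximation holds for $k=o(n^{\kappa/(\kappa+d)})$, with total variation error $O(k^{2/\kappa}(k/n)^{2/d})$. The constant depends on the point.

Second, the improvement stops at $\kappa=3$. For every density with this much smoothness, we compute the limiting Hellinger distance at almost every point when $k$ is proportional to $n^{3/(3+d)}$. It depends on the surface measure of the sets where the density vanishes. Where the limit is positive, our upper bounds are of exact order for all $k=o(n)$. We also construct a model in which no other covariate-based choice of observations has a larger threshold.

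Third, we find the largest possible Hausdorff dimension of the exceptional points. It moves linearly from $d-1$ to $d$ as $s$ in the growth exponent $s/(s+d)$ moves from the BCK value $2$ to $\kappa$.

Section 2 gives the notation and earlier results. Section 3 states the theorems, and Section 4 applies them. Section 5 explains the exponent and the origins of the method. The proofs are in Appendices A and B.

## 2 Setup and Notation

Let $(X,Y)\in\mathbf R^d\times\mathbf R^m$ have a Borel density $f\ge0$ with respect to $dx\otimes\nu(dy)$, where $\nu$ is $\sigma$-finite. Put $g(x)=\int f(x,y)\nu(dy)$. Where $g(x)>0$, let $P_x$ be the law with density $p_x=f(x,\cdot)/g(x)$. All derivatives are taken in $x$ unless indicated, and matrices carry the operator norm. We write $B(x,r)$ for an open ball, $\omega_d$ for the volume of the unit ball, and $\mathcal H^a$ for Hausdorff measure.

**Assumption 1** (Smoothness of order $\kappa$). *Let $\kappa=2+\theta$ with $\theta\in(0,1]$, and let $U$ be an open set on which $g>0$. Each $f(\cdot,y)$ is in $C^2(U)$. There is a positive $M\in L^1(\nu)$ such that, for all $x,x'\in U$ and all $y$,*
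$$f(x,y)+\|\nabla f(x,y)\|+\|\nabla^2f(x,y)\|\le M(y),$$
$$\|\nabla^2f(x,y)-\nabla^2f(x',y)\|\le M(y)\|x-x'\|^\theta .$$

Fix $x_0\in U$ and write $P=P_{x_0}$ and $p=p_{x_0}$. Let $P_r$, with density $h_r$, be the law of $Y$ given $X\in B(x_0,r)$. Given $n$ i.i.d. observations and $1\le k<n$, let $S_n$ list, in sample order, the responses of the $k$ covariates nearest to $x_0$. Let $S\sim P^k$, and set
$$\mathrm H_n=\mathrm H(\mathcal L(S_n),\mathcal L(S)),\qquad \mathrm{TV}_n=\mathrm{TV}(\mathcal L(S_n),\mathcal L(S)),\qquad r_n=\Big(\frac{k}{n\,\omega_d\,g(x_0)}\Big)^{1/d}.$$
Here $\mathrm H^2$ is half the squared $L^2$ distance between root densities, so $\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H$. The *admissible growth exponent* at $x_0$ is
$$\gamma(x_0)=\sup\{a\in(0,1):\ \mathrm{TV}_n\to0\text{ for every sequence }k\le n^a\}.$$

### 2.1 Existing results

The earlier bounds, and ours, belong to the family
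$$\mathrm H_n=O\big(k^{1/2}(k/n)^{s/(2d)}\big),\qquad \mathrm{TV}_n=O\big(k^{2/s}(k/n)^{2/d}\big).\tag{2.1}$$
Both expressions vanish when $k=o(n^{s/(s+d)})$.

Under Assumption 1, Theorems 2 and S.1 of BCK give (2.1) with $s=2$ at every point of $U$. (Our numbering follows their March 2026 version.) Their November revision shows that $k=O(n^{2/(2+d)})$ suffices at interior points under quadratic mean differentiability, which leaves the exponent unchanged.

FHR (Theorem 3.5.2) obtain $s=4$. They assume
$$f(x_0+t,y)=f(x_0,y)\{1+t^\top\zeta_1(y)+O(\|t\|^2\zeta_2(y))\}$$
with $\zeta_1,\zeta_2\in L^2(P)$. Lemma S.5 of BCK gives intermediate marginal rates from lower moments of $\zeta_2$. These relative conditions are hypotheses in both works, and Assumption 1 contains no such condition.

## 3 Rates of Convergence at Typical Points

For $s\in[2,\kappa]$, define
$$D(s)=d-1+\frac{s-2}{\kappa-2}.$$

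**Theorem 1.** *Let Assumption 1 hold and let $s\in[2,\kappa]$. There is a set $\mathcal E_s$ with $\mathcal H^{D(s)}(\mathcal E_s)=0$ such that, for every $x_0\in U\setminus\mathcal E_s$, we have $\mathrm H(P_r,P)=O(r^{s/2})$ and (2.1) holds uniformly over $1\le k<n$. The constants may depend on $x_0$ and on the law.*

Since $D(\kappa)=d$, the case $s=\kappa$ holds Lebesgue almost everywhere. Also, a point with $\gamma(x_0)\le s/(s+d)$ lies in $\mathcal E_{s'}$ for every $s'\in(s,\kappa]$. Hence
$$\gamma\ge\frac{\kappa}{\kappa+d}\ \text{ a.e. in }U,\qquad \dim_{\mathcal H}\Big\{x_0\in U:\gamma(x_0)\le\frac{s}{s+d}\Big\}\le D(s)\quad\text{for }2\le s<\kappa.\tag{3.1}$$

**Remark 1.** For $s=3$, the marginal exponents $3/2$ (Hellinger) and $2$ (total variation) can be inserted in Theorem 2(b) of BCK. This gives $\mathrm{TV}_n=O(\min\{kr_n^2,\,k^{1/2}r_n^{3/2}\})$. The bound $k^{2/3}r_n^2$ in Theorem 1 is of smaller order than both terms whenever $k\to\infty$ and $kr_n^3\to0$. ■

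### 3.1 The exact threshold

Let $Z_y=\{x\in U:f(x,y)=0,\ \nabla^2f(x,y)\ne0\}$. The Laplacian $\Delta f$ is positive on $Z_y$, because each point of $Z_y$ is a minimum. Define the *nodal measure*
$$\mu(J)=\int\!\!\int_{J\cap Z_y}\Delta f(x,y)\,\mathcal H^{d-1}(dx)\,\nu(dy).$$
For $\kappa=3$ it is locally finite, by Lemma 4. Let $\lambda$ be the density of its absolutely continuous part.

**Theorem 2.** *Let Assumption 1 hold with $\kappa=3$. For almost every $x_0\in U$, the following statements hold with*
$$\Lambda=\frac{\lambda(x_0)}{3(d+2)^{3/2}g(x_0)}.$$

*(i) As $r\to0$, $\mathrm H^2(P_r,P)=(\Lambda+o(1))r^3$.*

*(ii) If $kr_n^3\to\tau\in[0,\infty)$, then $\mathrm H_n^2\to1-e^{-\Lambda\tau}$.*

*(iii) If $\Lambda>0$ and $k=o(n)$, then as $n\to\infty$,*
$$\mathrm H_n^2\asymp\min\{1,kr_n^3\},\qquad \mathrm{TV}_n\asymp\min\{1,k^{2/3}r_n^2\}.$$
*If in addition $kr_n^3\to\infty$, then $\mathrm{TV}_n\to1$.*

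One might try to pass the threshold by changing the metric or the shape of the neighborhood. The next example excludes this. Let $X$ be uniform on $U=(0,1)^d$, let $\nu$ be Lebesgue measure on $[0,2\pi d)$, and set
$$p_x(y)=\frac{\sin^2(y-x_j)}{\pi d}\qquad\text{for }y\in[2\pi(j-1),2\pi j),\quad j=1,\dots,d.\tag{3.2}$$
This density is analytic in $x$, with bounded $x$-derivatives of every order.

**Theorem 3.** *In model (3.2), fix any $x_0\in U$. Let $S_n'$ list the responses of $k$ distinct observations, chosen and ordered using only the covariates and independent randomization. If $k/n^{3/(3+d)}\to\infty$, then $\mathrm{TV}(\mathcal L(S_n'),P^k)\to1$.*

### 3.2 The exceptional set

**Theorem 4.** *For each $\kappa\in(2,3]$ there is a law satisfying Assumption 1, with $X$ uniform on $U=(0,1)^d$ and $Y$ taking countably many values, such that*
$$\gamma=\frac{\kappa}{\kappa+d}\ \text{ a.e. in }U,\qquad \dim_{\mathcal H}\Big\{x_0\in U:\gamma(x_0)\le\frac{s}{s+d}\Big\}=D(s)\quad\text{for every }s\in[2,\kappa).$$
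*Every outcome has positive conditional probability at every $x\in U$. For $\kappa=3$, each of these probabilities is a quadratic polynomial in $x$.*

Thus both parts of (3.1) are sharp, even when the conditional support of $Y$ does not depend on $x$.

## 4 Applications

For any test $\phi$, we have $|E\phi(S_n)-E\phi(S)|\le\mathrm{TV}_n$. Take $d=1$ and $\kappa=3$. At almost every point of $U$, the size or coverage guarantee of any i.i.d. procedure therefore carries over to the IOS with error $O(k^{8/3}/n^2)$. The permitted growth increases from $o(n^{2/3})$ to $o(n^{3/4})$.

The obstruction in Theorem 2 occurs in models built from squares, such as the semi-nonparametric densities of Gallant and Nychka (1987). Suppose that $Y$ is scalar, $\nu$ is Lebesgue measure, and $f=\psi^2$ satisfies Assumption 1 with $\kappa=3$. Let $\psi$ be smooth, with $\partial_y\psi\ne0$ on its zero set. There $\Delta f=2\|\nabla\psi\|^2$, and the coarea formula gives
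$$\lambda(x)=\sum_{y:\,\psi(x,y)=0}\frac{2\|\nabla\psi(x,y)\|^3}{|\partial_y\psi(x,y)|}.$$
A single zero that moves with $x$ makes $\lambda$ positive. At almost every such point, among sequences $k=o(n)$, the approximation holds if and only if $k=o(n^{3/(3+d)})$.

**Remark 2.** These results do not extend to boundary points, such as regression discontinuity cutoffs. If $X$ is uniform on $[0,1]^d$ and $Y$ is binary with $p_x(1)=x_1$, then $\mathrm H^2(P_r,P)\asymp r$ on the whole face $x_1=0$. This matches the boundary bound in Theorem S.1 of BCK. ■

## 5 Understanding the Exponent

Near a moving zero, a smooth density resembles $(y-x)^2$. Averaging over a ball adds a term of order $r^2$. This changes the density by a constant factor on a set of outcomes of length $r$ and probability of order $r^3$. The change becomes visible when $kr^3$ is of order one.

The main work is to show that accumulating zeros and near-zeros cannot be worse at typical points. Write $h_r\approx p+r^2w$. Lemmas 1 and 3 imply
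$$P(|w|/p\ge u)=O(u^{-s/2})$$
outside $\mathcal E_s$. So a Lipschitz Hessian supplies, almost everywhere, a weak $L^{3/2}$ substitute for the $L^2$ condition of FHR. The tail index $3/2$ also explains why the total variation error grows like $k^{2/3}$.

Several ingredients have earlier sources. The effect of zeros on Hellinger distances in location models is classical (Ibragimov and Has'minskii, 1981, Chapter VI). The number $3/2$ is also the limit of $L^2$ smoothness preserved by taking absolute values (Bourdaud and Meyer, 1991). Lemma 2 uses the gradient inequality of Glaeser (1963), at a scale set by the Hessian as in Fefferman and Phong (1978). Its summation by Rolle's theorem is a device from the regularity theory of roots; see Ghisi and Gobbino (2013). The truncation in Appendix A.1 extends that of BCK's Lemma S.5. The dyadic construction for Theorem 4 is in the spirit of Jaffard (2000).

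## 6 Concluding Remarks

Under smoothness alone, the growth exponent of BCK is sharp at the worst interior points. Under Assumption 1, those points have dimension at most $d-1$. At almost every point the guaranteed exponent rises with smoothness until it reaches $3/(3+d)$, and further derivatives do not raise it. Our lower bounds concern observations selected by their covariates. They do not address procedures that select on the responses or modify them.

## Appendix A Proof of the main results

Constants $C$ may change from line to line. Let $R$ be the distance from $x_0$ to the $(k+1)$th nearest covariate. By Kaufmann and Reiss (1992, Theorem 1),
$$\mathcal L(S_n\mid R=r)=P_r^k.\tag{A-1}$$

The function $F(r)=\Pr(X\in B(x_0,r))$ is continuous, with $F(r)\sim\omega_dg(x_0)r^d$ as $r\to0$. In particular $\min\{r,1\}^d\le CF(r)$. The variable $F(R)$ is $\mathrm{Beta}(k+1,n-k)$, so
$$E[F(R)]\le2k/n,\qquad E[F(R)^3]\le(4k/n)^3,\qquad E[1/F(R)]=n/k.$$
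Jensen's inequality gives
$$E[\min\{R,1\}^a]\le Cr_n^a\qquad(0<a\le3).\tag{A-2}$$
If $k=o(n)$, Markov's inequality gives, for large $n$,
$$\Pr(r_n/5\le R\le9r_n)\ge1/2.\tag{A-3}$$
If also $k\to\infty$, Chebyshev's inequality gives $R/r_n\to1$ in probability.

With $c_d=1/(2(d+2))$, and all functions evaluated at $x_0$, define
$$w=c_d\,\frac{\Delta f-p\,\Delta g}{g},\qquad e_r=h_r-p-r^2w,\qquad V_\pm(t)=\int w_\pm\,1\{p\le t^2|w|\}\,d\nu .$$
Here $w_\pm$ are the positive and negative parts of $w$. Let $V=V_++V_-$. Note that $\int|w|\,d\nu<\infty$ and $\int w\,d\nu=0$.

### A.1 Proof of Theorem 1

Take $\mathcal E_s$ from Lemma 3 and fix $x_0\notin\mathcal E_s$. Lemmas 1 and 3 give $V(t)\le Ct^{s-2}$ for small $t$. Since $V$ is bounded, this holds for all $t>0$.

For $t\ge2r$, let $O=\{p>t^2|w|\}$ and $a=\int_Ow\,d\nu$. Then $|a|\le V(t)$. For $r$ below a constant that does not depend on $t$,
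$$q=p+r^2(w1_O-ap)$$
is the density of a probability law $Q$. By Lemma 1,
$$\int|h_r-q|\,d\nu\le Cr^\kappa+2r^2V(t)\le Cr^2t^{s-2}.\tag{A-4}$$
Moreover,
$$\mathrm H^2(Q,P)\overset{(1)}\le r^4\int_O\frac{w^2}{p}\,d\nu\overset{(2)}\le r^4\sum_{i\ge0}\frac{V(2^{i+1}t)}{(2^it)^2}\le Cr^4t^{s-4}.\tag{A-5}$$
Step (1) bounds $\mathrm H^2$ by the $\chi^2$ divergence and then a variance by a second moment. Step (2) splits $O$ according to the size of $(p/|w|)^{1/2}$.

Taking $t=2r$ yields $\mathrm H^2(P_r,P)\le Cr^s$. If $kr^s\le1$, we may instead take $t=2k^{-1/s}$ and obtain
$$\mathrm{TV}(P_r^k,P^k)\le k\,\mathrm{TV}(P_r,Q)+\sqrt{2k}\,\mathrm H(Q,P)\le Ck^{2/s}r^2.$$
The resulting bound is trivial when $kr^s>1$. Enlarging $C$, we have for all $r>0$
$$\mathrm H^2(P_r^k,P^k)\le Ck\min\{r,1\}^s,\qquad \mathrm{TV}(P_r^k,P^k)\le Ck^{2/s}\min\{r,1\}^2 .$$
Convexity of $\mathrm H^2$ and $\mathrm{TV}$, together with (A-1) and (A-2), gives (2.1). ■

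### A.2 Proof of Theorem 2

By Lemmas 1 and 4, almost every $x_0$ lies outside $\mathcal E_3$ and satisfies
$$\int|e_r|\,d\nu=o(r^3),\qquad V_+(t)=(3\Lambda+o(1))t,\qquad V_-(t)=o(t).\tag{A-6}$$
Here we used $2\sqrt2\,c_d^{3/2}\lambda/g=3\Lambda$. Fix such a point.

*Part (i).* Put $q_r=(p+r^2w)_+$. Since $|h_r-q_r|\le|e_r|$, we have $\|\sqrt{h_r}-\sqrt{q_r}\|_{L^2(\nu)}=o(r^{3/2})$. With $\varphi_\pm(a)=(\sqrt{(a^2\pm1)_+}-a)^2$,
$$\int(\sqrt{q_r}-\sqrt p)^2d\nu=r^2\sum_\pm\int_{[0,\infty)}\varphi_\pm(t/r)\,dV_\pm(t).$$
The function $\varphi_+$ decreases to zero, and the substitution $a=\sinh u$ gives $\int_0^\infty\varphi_+=2/3$. Since $V(t)\le Ct$, dominated convergence yields
$$\frac1r\int\varphi_+(t/r)\,dV_+(t)=\int_0^\infty\frac{V_+(ra)}{r}\,|\varphi_+'(a)|\,da\longrightarrow3\Lambda\int_0^\infty\varphi_+=2\Lambda .$$
Because $\varphi_-\le6\varphi_+$, the corresponding limit for $V_-$ is zero. Thus $2\mathrm H^2(P_r,P)=(2\Lambda+o(1))r^3$.

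*Part (ii).* Theorem 1 covers $\tau=0$. If $\tau>0$, then $k\to\infty$ and $k=o(n)$.

For $r'\le r$ and $a=(r'/r)^2$, we have $h_{r'}=ah_r+(1-a)p+e_{r'}-ae_r$. By convexity,
$$\mathrm H^2(P_{r'},P_r)\le2(1-a)\mathrm H^2(P,P_r)+o(r^3).$$
Since $R/r_n\to1$ in probability, $k\mathrm H^2(P_R,P_{r_n})\to0$ in probability. Hence
$$\mathrm H^2(\mathcal L(S_n),P_{r_n}^k)\le E\min\{1,k\mathrm H^2(P_R,P_{r_n})\}\to0.$$
Finally, part (i) gives $\mathrm H^2(P_{r_n}^k,P^k)=1-(1-\mathrm H^2(P_{r_n},P))^k\to1-e^{-\Lambda\tau}$.

*Part (iii).* Theorem 1 gives the upper bounds. For the lower bounds, pass to a subsequence along which $kr_n^3\to\tau\in[0,\infty]$. Part (ii) and $\mathrm{TV}\ge\mathrm H^2$ settle $0<\tau<\infty$.

Let $J_t=\{w>0,\ p\le t^2w\}$. By (A-6), for all sufficiently small $t$,
$$2\Lambda t\le V_+(t)\le4\Lambda t,\qquad P(J_t)\le4\Lambda t^3,\qquad P_r(J_t)-P(J_t)=r^2V_+(t)+o(r^3),\tag{A-7}$$
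where the last remainder is uniform in $t$.

First take $t=r_n/100$ and $\pi_n=4\Lambda t^3$. For large $n$, (A-7) gives $P(J_t)\le\pi_n$ and $P_r(J_t)\ge100\pi_n$ for all $r\in[r_n/5,9r_n]$. If $\tau=\infty$, Lemma 5 applied conditionally on $R$ gives $\mathrm{TV}_n\to1$, which implies both lower bounds.

Suppose now that $\tau=0$, and consider the event that some component falls in $J_t$. It has probability at most $k\pi_n$ for $S$. By (A-3), it has probability at least $25k\pi_n$ for $S_n$ when $n$ is large. Therefore $2\mathrm H_n^2\ge16k\pi_n$, which is the Hellinger lower bound.

For total variation, use the same event with $t=\epsilon k^{-1/3}$. By (A-7), a small fixed $\epsilon>0$ ensures that, for all $r\le t$,
$$P_r(J_t)\le\frac1{2k},\qquad P_r(J_t)-P(J_t)\ge\Lambda r^2t .$$
For these $r$, the probability of the event under $P_r^k$ exceeds that under $P^k$ by
$$(1-P(J_t))^k-(1-P_r(J_t))^k\ge k\Lambda r^2t/2.$$
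Since $r_n/t\to0$, (A-1)–(A-3) give
$$\mathrm{TV}_n\ge\frac{k\Lambda r_n^2t}{100}-\Pr(R>t)\ge\frac{\Lambda\epsilon}{100}k^{2/3}r_n^2-Ckr_n^3 .$$
The last term is of smaller order, because $kr_n^3=(k^{2/3}r_n^2)^{3/2}\to0$. ■

### A.3 Proof of Theorem 3

Let $\rho=\frac12(k/(4n))^{1/d}$. The number of covariates with $\|X_i-x_0\|_\infty<\rho$ is binomial with mean at most $k/4$. With probability tending to one, at least $k/2$ of the selected covariates therefore lie outside this cube.

Let $\epsilon=1/(9\sqrt d)$ and
$$J=\bigcup_{j=1}^d\{y\in[2\pi(j-1),2\pi j):\operatorname{dist}(y-x_{0,j},\pi\mathbf Z)\le\epsilon\rho\}.$$
Each of the $d$ pieces has length $4\epsilon\rho$, so $kP(J)\le a_n:=4k\epsilon^3\rho^3/\pi$.

If $\rho\le|x_j-x_{0,j}|\le1$, then $\sin^2(y-x_j)\ge\rho^2/\pi^2$ on the $j$th piece. Hence $P_x(J)\ge4\epsilon\rho^3/(\pi^3d)$.

Given the covariates and the randomization, the selected responses are independent. With probability tending to one, their expected count in $J$ is at least $2k\epsilon\rho^3/(\pi^3d)\ge4a_n$. The growth condition gives $a_n\to\infty$, so Lemma 5 applies. ■

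### A.4 Proof of Theorem 4

*Construction.* Let $\nu$ be counting measure and write $u=x_1$. For $\kappa<3$, use outcomes $j\ge1$ with
$$p_x(j)=\tfrac18j^{-2}2^{-j\kappa}\big(\sin^2(\pi2^ju)+2^{-j^2}\big).$$
For $\kappa=3$, use outcomes $(j,l)$, where $j\ge1$ and $0\le l\le2^j$, with
$$p_x(j,l)=\tfrac18j^{-2}2^{-j}\big((u-l2^{-j})^2+2^{-j^2}\big).$$
In both cases these probabilities sum to less than $1/2$. Assign the remaining mass to an outcome $0$.

In the first case, the second and third derivatives are bounded by $Cj^{-2}2^{-j\theta}$ and $Cj^{-2}2^{j(1-\theta)}$. So $M(j)=Cj^{-2}$ is a valid envelope. In the second case we take $M(j,l)=Cj^{-2}2^{-j}$. Both envelopes are summable, and one plus their sum is an envelope for outcome $0$. Thus Assumption 1 holds.

Both laws have the following property, with some $a_j\asymp j^{-2}2^{-j\theta}$. For each $z\in2^{-j}\mathbf Z\cap[0,1]$ there is an outcome $y$ such that
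$$a_j(u-z)^2\le p_x(y)\le3a_j(u-z)^2+2^{-j^2}\qquad\text{if }|u-z|\le2^{-j-1}.\tag{A-8}$$

*Points of slow convergence.* Fix $\delta\in(0,1]$, and put $s=2+\theta\delta$ and $\rho_j=2^{-j/\delta}/8$. Let $\mathcal A_\delta$ be the set of $u\in(0,1)$ such that
$$\operatorname{dist}(u,2^{-j}\mathbf Z)\le\frac{\rho_j}{10\sqrt{d+2}}\qquad\text{for infinitely many }j.$$
Suppose that $x_{0,1}\in\mathcal A_\delta$, and restrict attention to these $j$. Take the outcome $y$ in (A-8) for the nearest $z$, and put $\pi_j=a_j\rho_j^2/(16(d+2))$. A coordinate of a uniform point in a ball of radius $r$ has variance $r^2/(d+2)$. Hence, for large $j$,
$$P\{y\}\le\pi_j,\qquad P_r\{y\}\ge4\pi_j\quad\text{for }r\in[\rho_j/2,2\rho_j].$$

Let $s'>s$ and $k=\lfloor n^{s'/(s'+d)}\rfloor$, so that $k\asymp r_n^{-s'}$. Choose $n_j$ with $r_{n_j}/\rho_j\to1$. Along this subsequence,
$$k\pi_j\asymp j^{-2}2^{j(s'-s)/\delta}\to\infty .$$
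Lemma 5 and (A-1) give $\mathrm{TV}_{n_j}\to1$. It follows that $\gamma(x_0)\le s/(s+d)$.

*Size of these sets.* The set $\mathcal A_1$ contains every $u$ whose binary expansion has arbitrarily long runs of zeros. It therefore has full measure. With (3.1), this proves the first assertion.

Let $\delta<1$ and choose integers $j_i$ with $j_{i+1}/j_i\to\infty$. For a large enough constant $C$, the set $\mathcal A_\delta$ contains every $u\in(0,1)$ whose binary digits vanish at all positions in $\bigcup_i(j_i,\,j_i/\delta+C]$. A set defined by forcing given digits to vanish has Hausdorff dimension equal to the lower density of the free positions (Bishop and Peres, 2017, Section 1.4). Here that density is $\delta$.

By the product inequality for Hausdorff dimension (Mattila, 1995, Chapter 8), $\mathcal A_\delta\times(0,1)^{d-1}$ has dimension at least $d-1+\delta=D(s)$. For $s=2$, note that $1/2$ belongs to every $\mathcal A_\delta$, so $\gamma\le2/(2+d)$ on the hyperplane section $x_1=1/2$. The matching upper bounds are in (3.1). ■

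## Appendix B Auxiliary results

Write $A=\nabla^2f$ and $b=\|A\|$. With the integrands evaluated at $(x,y)$, define
$$T(x,t)=\int b\,1\{f\le t^2b\}\,d\nu,\qquad W_\pm(x,t)=\int(\Delta f)_\pm1\{f\le t^2|\Delta f|\}\,d\nu .$$
Below, $I\subset U$ denotes an open cube with sides parallel to the axes and of length at most one. Countably many such cubes cover $U$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) At every $x_0\in U$, $\int|e_r|\,d\nu=O(r^\kappa)$. If $\kappa=3$, this integral is $o(r^3)$ at almost every $x_0$.*

*(b) At every $x_0\in U$, for each $\epsilon\in(0,1)$ and all small $t$,*
$$(1-\epsilon)W_\pm\big(x_0,(1-\epsilon)\sqrt{c_d}\,t\big)\le\frac{g(x_0)}{c_d}V_\pm(t)\le(1+\epsilon)W_\pm\big(x_0,(1+\epsilon)\sqrt{c_d}\,t\big).$$
*Also, $W_\pm(x_0,t)\le d\,T(x_0,\sqrt d\,t)$.*

*Proof.* (a) By Taylor's formula, the average of $f(\cdot,y)$ over $B(x_0,r)$ is $f+c_dr^2\Delta f+\varepsilon_r(y)$, where $|\varepsilon_r|\le Mr^\kappa$. Dividing by its integral over $y$ gives
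$$\int|e_r|\,d\nu\le C\Big(\int|\varepsilon_r|\,d\nu+r^4\Big).$$
If $\kappa=3$, then $\varepsilon_r(y)=o(r^3)$ whenever $A(\cdot,y)$ is differentiable at $x_0$, since the cubic Taylor term averages to zero. By the theorems of Rademacher and Fubini, for almost every $x_0$ this occurs for $\nu$-almost every $y$. Dominated convergence completes the proof.

(b) We have $gw=c_d\Delta f-\beta f$, where $\beta=c_d\Delta g/g$ does not depend on $y$. Consider the sets $\{f\le t^2|gw|\}$ and $\{f\le t^2c_d|\Delta f|\}$. On either set, $gw=(1+O(t^2))c_d\Delta f$ uniformly in $y$. This gives the display. The last claim follows from $|\Delta f|\le db$. ■

The next lemma says that a nonnegative function cannot have many well-separated near-zeros with large curvature.

**Lemma 2.** *Let $\phi\in C^2(I)$ be nonnegative, with $\|\nabla^2\phi\|\le1$ and $\|\nabla^2\phi(x)-\nabla^2\phi(x')\|\le\|x-x'\|^\theta$.*

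*(a) For every segment $L\subset I$ parallel to the $j$th axis and every $l$,*
$$\sum_{z\in L:\ \partial_l\phi(z)=0}|\partial_j\partial_l\phi(z)|^{1/\theta}\le2 .$$

*(b) Let $K=8d+1$ and $\eta=(2d)^{-1/\theta}/K$. Suppose that the balls $B(x_i,Kt_i)\subset I$ are disjoint. With $b_i=\|\nabla^2\phi(x_i)\|$, suppose that $\phi(x_i)\le t_i^2b_i$ and $t_i\le\eta b_i^{1/\theta}$. Then*
$$\sum_it_i^{d-1}b_i^{1/\theta}\le C(d,\theta).$$

*Proof.* (a) Take finitely many zeros $z_1<\dots<z_N$ of $\partial_l\phi$ along $L$. By Rolle's theorem, $\partial_j\partial_l\phi$ vanishes between $z_a$ and $z_{a+1}$. So the term at $z_a$ is at most $z_{a+1}-z_a$ for $a<N$. The term at $z_N$ is at most one.

(b) On $B(x_i,Kt_i)$, the Hessian differs from its value at $x_i$ by at most $(Kt_i)^\theta\le b_i/(2d)$. For a unit vector $v$ with $v^\top\nabla\phi(x_i)=\|\nabla\phi(x_i)\|$,
$$0\le\phi(x_i-t_iv)\le\phi(x_i)-t_i\|\nabla\phi(x_i)\|+t_i^2b_i .$$
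Thus
$$\|\nabla\phi(x_i)\|\le2t_ib_i,\tag{B-1}$$
and $\|\nabla\phi\|\le4t_ib_i$ on $B(x_i,t_i)$.

Assign to $i$ a pair $(j,l)$ with $|\partial_j\partial_l\phi(x_i)|\ge b_i/d$. This derivative has absolute value at least $b_i/(2d)$ throughout $B(x_i,Kt_i)$. Starting from any point of $B(x_i,t_i)$ and moving parallel to the $j$th axis, we therefore reach a zero of $\partial_l\phi$ within distance $8dt_i$. This zero lies in $B(x_i,Kt_i)$.

Fix $(j,l)$ and a line parallel to the $j$th axis. The indices assigned to $(j,l)$ for which $B(x_i,t_i)$ meets the line give distinct zeros. By part (a), the sum of $b_i^{1/\theta}$ over these indices is at most $2(2d)^{1/\theta}$. Integrate over the lines that meet $I$. Those meeting $B(x_i,t_i)$ have measure $\omega_{d-1}t_i^{d-1}$, with $\omega_0=1$. Summing over $(j,l)$ proves the claim. ■

**Lemma 3.** *Let Assumption 1 hold and let $s\in[2,\kappa]$. Outside a set $\mathcal E_s$ with $\mathcal H^{D(s)}(\mathcal E_s)=0$, we have $T(x,t)=O(t^{s-2})$ as $t\to0$.*

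*Proof.* Work in a cube $I$. Put $\delta=(s-2)/\theta$ and $\rho=(b/M)^{1/\theta}$, and define
$$G(x,t)=\int M\rho\,1\{f\le t^2b,\ t\le\eta\rho\}\,d\nu .$$
Since $b=M\rho^\theta$, splitting at $\rho=t/\eta$ and applying Hölder's inequality gives
$$T(x,t)\le Ct^\theta+C\,G(x,t)^\theta.\tag{B-2}$$
Apply Lemma 2(b) to $f(\cdot,y)/M(y)$, multiply by $M(y)$, and integrate. For any disjoint balls $B(x_i,Kt_i)\subset I$, this yields
$$\sum_it_i^{d-1}G(x_i,t_i)\le C.\tag{B-3}$$

Let $\mathcal E=\{x\in I:\limsup_{t\to0}t^{-\delta}G(x,t)=\infty\}$. Off this set, (B-2) gives the claimed bound.

Fix $N,\epsilon>0$. Each $x\in\mathcal E$ has a radius $t<\epsilon$ with $B(x,Kt)\subset I$ and $G(x,t)\ge Nt^\delta$. By the $5r$ covering theorem (Mattila, 1995, Chapter 2), countably many disjoint balls of this kind cover $\mathcal E$ after fivefold enlargement. Since $D(s)=d-1+\delta$, (B-3) gives $\sum_it_i^{D(s)}\le C/N$. Letting $\epsilon\to0$ and then $N\to\infty$ shows that $\mathcal H^{D(s)}(\mathcal E)=0$. ■

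**Lemma 4.** *Let Assumption 1 hold with $\kappa=3$. Then $\mu$ is locally finite and, for almost every $x\in U$, as $t\to0$,*
$$W_+(x,t)/t\to2\sqrt2\,\lambda(x),\qquad W_-(x,t)/t\to0 .$$

*Proof.* Work in a cube $I$, with $t$ small relative to the distance from $x$ to its boundary. Let $N=64d^3$ and $K'=8d^2$.

*Step 1: reduction to coordinate directions.* Outcomes with $b\le NMt$ contribute at most
$$dNt\int M\,1\{0<b\le NMt\}\,d\nu=o(t)$$
to $W_\pm$. Any other contributing outcome has $f\le dt^2b$ and $b>NMt$. For a unit vector $v$ and $a=\sqrt Nt$,
$$0\le f(x+av,y)+f(x-av,y)\le2f+a^2v^\top Av+Ma^3 .$$
Hence $v^\top Av\ge-(2d/N+N^{-1/2})b\ge-b/(4d)$. The largest eigenvalue of $A$ is then $b$, so $\Delta f\ge3b/4$ and $\max_jA_{jj}\ge3b/(4d)$. In particular, $W_-=o(t)$.

For nonzero symmetric $A$, define
$$\psi_j(A)=\Big(\frac{A_{jj}}{\|A\|}-\frac1{2d}\Big)_+,\qquad \chi_j=\frac{\psi_j}{\max\{\sum_l\psi_l,\ 1/(4d)\}} .$$
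The $\chi_j$ are continuous and invariant under positive scaling. They sum to one when $\max_jA_{jj}\ge3\|A\|/(4d)$. Thus $W_+=\sum_jW_j+o(t)$, where
$$W_j(x,t)=\int\chi_j(A)\,\Delta f\;1\{f\le t^2\Delta f,\ b>NMt\}\,d\nu .$$

*Step 2: a measure on critical points.* Fix $j$ and a maximal segment $L\subset I$ parallel to the $j$th axis. Define a measure $\Gamma$ on pairs $(z,y)$ by
$$\int\psi\,d\Gamma=\int\sum_{z\in L:\ \partial_jf(z,y)=0}\psi(z,y)\,(A_{jj}(z,y))_+\ \nu(dy).$$
The nonzero terms occur at isolated points $z$, so the sum is measurable in $y$ and $L$ by the Lusin–Novikov theorem. By Lemma 2(a), $\Gamma$ has mass at most $2\int M\,d\nu$.

For bounded $\psi\ge0$, let $\mathcal D[\psi]$ be the density of the absolutely continuous part of the $z$-marginal of $\psi\Gamma$. Lebesgue's differentiation theorem gives
$$\frac1{2t}\int\psi\,1\{|z-x|\le t\}\,d\Gamma\to\mathcal D[\psi](x)\qquad\text{for almost every }x\in L.\tag{B-4}$$
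We use (B-4) for only countably many $\psi$.

Suppose that $y$ contributes to $W_j(x,t)$, with $x\in L$, and write $b=b(x,y)$. On $B(x,2K't)$, the Hessian differs from $A(x,y)$ by less than $b/(4d)$. So $A_{jj}\ge b/(4d)$ there. The argument for (B-1), with $\sqrt d\,t$ as the radius, gives $\|\nabla f(x,y)\|\le2\sqrt d\,tb$. Consequently there is $z\in L$ with
$$|z-x|\le K't,\qquad \partial_jf(z,y)=0,\qquad A_{jj}(z,y)\ge\frac b{4d},\qquad f(z,y)\le dt^2M(y).\tag{B-5}$$
The last inequality uses convexity between $x$ and $z$.

For rational $\epsilon>0$, define the sets of pairs
$$\mathcal G_\epsilon=\{f=0,\ A_{jj}\ge\epsilon M\},\qquad \mathcal B_\epsilon=\{0<A_{jj}<\epsilon M\}\cup\{0<f<\epsilon M\}.$$
Once $dt^2<\epsilon$, the pair in (B-5) belongs to one of these sets. Call $y$ *good* if $(z,y)\in\mathcal G_\epsilon$ for some $z\in L$ with $|z-x|\le K't$.

By (B-5), the outcomes that are not good contribute at most
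$$4d^2\,\Gamma(\mathcal B_\epsilon\cap\{|z-x|\le K't\})=\big(8d^2K'\,\mathcal D[1_{\mathcal B_\epsilon}](x)+o(1)\big)t .\tag{B-6}$$
The sets $\mathcal B_\epsilon$ decrease to the empty set as $\epsilon\downarrow0$. Since $\Gamma$ is finite, $\mathcal D[1_{\mathcal B_\epsilon}]\downarrow0$ almost everywhere.

*Step 3: good outcomes.* For a given $y$, points $z\in L$ with $(z,y)\in\mathcal G_\epsilon$ are at least $\epsilon$ apart, by Rolle's theorem. For small $t$, each good $y$ therefore has a unique associated $z$.

At this $z$, the Hessian is positive semidefinite and $\|A(x,y)-A(z,y)\|\le(K't/\epsilon)A_{jj}(z,y)$. For fixed $\epsilon$ and small $t$, it follows that $b(x,y)>NMt$. Also, uniformly over good outcomes,
$$f(x,y)=\tfrac12A_{jj}(z,y)|x-z|^2(1+o(1)),\qquad \Delta f(x,y)=\Delta f(z,y)(1+o(1)).$$

Put $\xi=\chi_j(A)\operatorname{tr}A/A_{jj}$, with $\xi=0$ where $\chi_j=0$. This is a continuous, scale-invariant function of $A$. At a zero of $f$ with $A_{jj}>0$, put $\sigma=(2\Delta f/A_{jj})^{1/2}$. Where $\xi>0$, we have $\sqrt2\le\sigma\le2d<K'$.

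The good outcomes therefore contribute
$$\int_{\mathcal G_\epsilon}\xi\;1\{|z-x|\le(1+o(1))\sigma t\}\,d\Gamma+o(t)$$
to $W_j$, with $\xi$ and $\sigma$ evaluated at $(z,y)$. The error is $o(t)$ by (B-4) with $\psi=1$.

Partition the range of $\sigma$ into finitely many intervals. On each piece, bound $\sigma$ by the endpoints of the interval and apply (B-4). Letting the mesh tend to zero shows that the contribution, divided by $t$, converges to $2\mathcal D[\xi\sigma1_{\mathcal G_\epsilon}](x)$ almost everywhere. Combining this with (B-6) and letting $\epsilon\downarrow0$ gives
$$W_j(x,t)/t\to2\,\mathcal D[\xi\sigma1\{f=0\}](x)\qquad\text{for almost every }x\in L.\tag{B-7}$$
The function $W_j$ is Borel in $x$ and right-continuous in $t$. So Fubini's theorem extends (B-7) to almost every $x\in I$.

*Step 4: identification of the limit.* Fix $y$. On $Z_y$, the gradient vanishes and $A$ is positive semidefinite, so $\sum_j\chi_j=1$. The set $Z_y\cap\{A_{jj}>0\}$ lies in the $C^1$ hypersurface $\{\partial_jf=0,\ A_{jj}>0\}$. Let $\mathbf n$ be the unit normal of this hypersurface.

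A $C^1$ function has zero derivative almost everywhere on its zero set. Hence the tangential derivatives of $\nabla f$ vanish $\mathcal H^{d-1}$-almost everywhere on $Z_y\cap\{A_{jj}>0\}$. At those points,
$$A=\Delta f\,\mathbf n\mathbf n^\top,\qquad |\mathbf n_j|=(A_{jj}/\Delta f)^{1/2}.$$
The mass that $\xi\sigma\Gamma$ assigns to such a zero, for this $y$, is therefore $\sqrt2\,\chi_j\Delta f/|\mathbf n_j|$.

Integrating a sum over the segments $L$ amounts to integrating against $|\mathbf n_j|\,d\mathcal H^{d-1}$, by the area formula. Thus the $z$-marginals of $\xi\sigma1\{f=0\}\Gamma$, integrated over $L$ and summed over $j$, equal $\sqrt2\,\mu$ on $I$. In particular, $\mu(I)<\infty$.

By Fubini's theorem, the singular parts on the segments combine into a singular measure. The limits in (B-7) therefore sum to $2\sqrt2\,\lambda$ almost everywhere. ■

**Lemma 5.** *Suppose that the $k$ components of $S_n'$ are conditionally independent given some $\sigma$-field. Let $m_n$ be the conditional expected number of components in a fixed set $J_n$. If $kP(J_n)\le a_n$, $a_n\to\infty$, and $\Pr(m_n\ge4a_n)\to1$, then $\mathrm{TV}(\mathcal L(S_n'),P^k)\to1$.*

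*Proof.* A sum of independent indicators has variance at most its mean. By Chebyshev's inequality, the count in $J_n$ reaches $2a_n$ with probability at most $1/a_n$ under $P^k$. For $S_n'$, on the event $m_n\ge4a_n$, it does so with conditional probability at least $1-1/a_n$. ■
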